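# On competitive exclusion in higher-order Lotka–Volterra models: the exact number of species that $k$ limiting factors can sustain

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the species of a pairwise Lotka–Volterra model interact through $k$ limiting factors, generically at most $k$ of them persist. We determine what replaces this bound under higher-order interactions (HOIs). We consider purely competitive models whose per-capita growth rates are polynomials in $k$ positive linear combinations of the densities, with $h$ prescribed nonlinear monomials. The largest number of species that can persist for a parameter set of positive measure is exactly $k+h$, with two exceptions: it is $1$ if $k=1$, and $2$ if $(k,h)=(2,1)$. For three-body interactions and $k\ge2$ this gives $k(k+3)/2$ species. Yet generically no equilibrium, and hence no solution of the associated polynomial complementarity problem, contains more than $k$. For $k\geq3$, the maximum is attained on an open set of models with arbitrarily weak HOIs in which almost every positive solution converges to one limit cycle. The main step shows that every positive hyperbolic attracting cycle with fewer than $k+h$ species can take in one more species.

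**Index Terms:** Higher-order interactions, Lotka–Volterra model, competitive exclusion, polynomial complementarity problem, limit cycle, almost global stability.

## I. Introduction

The classical Lotka–Volterra model [1] assumes that the effects of competitors add up. Field data [2] and mechanistic models of resource competition [3] show that they often do not. This has led to models with higher-order interactions (HOIs), and to the question of how much diversity HOIs can sustain [4], [5].

The rigorous theory has concentrated on equilibria. Cui, Zhao, Zhang, Jardón-Kojakhmetov and Cao [6] describe them through tensor equations and the polynomial complementarity problem (PCP). Çelik, Isoldi, Portakal and Zucal [7] bound their number, and show that suitable HOIs can give any pairwise model a stable positive equilibrium. In a pairwise model, equilibria give a necessary condition for coexistence, because time averages of a bounded coexisting solution yield a positive equilibrium [8]. With HOIs this argument fails.

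The difference matters when species interact through a small number $k$ of limiting factors, such as resources. The competitive exclusion principle [1], [9] then allows, generically, at most $k$ species at equilibrium. Oscillations and nonlinear responses can break this bound. Armstrong and McGehee [10], [11] constructed models with any number of species on four conserved resources. Zicarelli [12] did so for one biotic resource, and Nitecki [13] found a periodic attractor governed by a single factor. There are also simulations [14] and computer-assisted proofs [15] for particular models. These works do not determine how many species a given set of interaction terms can support.

Levins [16] observed that the variances and covariances of fluctuating factors behave like additional resources; see also [17]. For polynomial growth rates, his count gives an upper bound of one species per monomial. To attain it, a community must generate its own fluctuations and regulate all the relevant moments stably, using only $k$ factors and the given monomials. As far as we know, it has not been determined when this is possible.

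This paper makes three contributions. First, we find the exact maximum $N$ for purely competitive models with $k$ factors and any prescribed set of $h$ nonlinear monomials (Theorem 5):

$$
N=\begin{cases}1,&k=1,\\ 2,&k=2,\ h=1,\\ k+h,&\text{otherwise.}\end{cases}\tag{1}
$$

Here a species counts if its density stays bounded away from zero, and parameter sets of measure zero are disregarded. Second, we prove that *every* positive hyperbolic attracting cycle can be enlarged, one invader at a time, to $k+h$ species (Theorem 2). This needs no sign or genericity assumption. Third, for $k\ge3$ we attain the maximum with arbitrarily weak HOIs and a cycle that attracts almost every positive solution (Theorem 3). For $k=2$ we prove only local attraction.

Bifurcation of an invader from a resident cycle [18], and the slow dynamics of similar species [19], are established techniques. Our new ingredient is Lemma 4, which shows that the nondegeneracy they require can always be arranged until Levins's bound is reached.

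*Notation:* Vector inequalities, $e^u$ and $\log x$ are understood componentwise. We write $x^a=\prod_jx_j^{a_j}$, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. The mean of a periodic function is $\langle\cdot\rangle$. "Null" and "almost every" refer to Lebesgue measure.

## II. Limiting-factor approach

### A. The model

Fix $k\ge1$ and a finite set $\mathcal E\subset\mathbb N^k\setminus\{0\}$ of exponents that contains the $k$ unit vectors. Put

$$
m=|\mathcal E|=k+h,\qquad \mathcal V=\operatorname{span}\{1,\ z^\alpha:\alpha\in\mathcal E\},
$$

so that $\dim\mathcal V=m+1$. A *species* is a pair $(P_i,c_i)\in\mathcal V\times\mathbb R^k$, consisting of its response to the factors and its impact on them. A *community* of $n$ species obeys

$$
\dot x_i=x_iP_i(z),\qquad z=Cx=\sum_{j=1}^nc_jx_j,\qquad x\in\mathbb R^n_+.\tag{2}
$$

It is *competitive* if, for all $i$,

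$$
c_i>0,\qquad P_i(z)=r_i\Big(1-\sum_{\alpha\in\mathcal E}g_{i\alpha}z^\alpha\Big),\qquad r_i>0,\quad g_{i\alpha}>0 .
$$

This is an open condition. A *pairwise competitive* community is defined in the same way, except that $g_{i\alpha}=0$ for $|\alpha|\geq2$. In both cases, comparison with a logistic equation shows that all solutions enter a bounded box, which is locally uniform in the parameters.

If $\mathcal E$ consists of all exponents of degree one and two, a competitive community takes the form

$$
\dot x=R\operatorname{diag}(x)(\mathbf 1-Ax-Bx^2).
$$

This is the purely competitive model of [3], [6], with $A$ and $B$ acting on $x$ through $Cx$. The associated PCP is $x\ge0$, $P(Cx)\le0$, $x\cdot P(Cx)=0$. Its solutions are equilibria of (2).

Species $i$ *persists* along a solution if $\liminf_{t\to\infty}x_i(t)>0$. Let $N(\mathcal E)$ be the largest $n$ such that, for a positive-measure set of competitive $n$-species communities, all species persist along some solution.

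A *stable cycle* is a nonconstant periodic orbit whose trivial Floquet multiplier is simple and whose other multipliers have modulus less than one. For (2) we also require it to be positive. Stable cycles survive $C^1$-small perturbations and depend analytically on the parameters of an analytic system.

### B. Tools

**Lemma 1** ([20], [21]). *Let a smooth flow, or map, depend smoothly on $\epsilon$ and other parameters. Suppose that at $\epsilon=0$ it has a compact manifold $\mathcal S$ of equilibria, or fixed points, that is linearly attracting in the normal directions. For each finite $r$ and small $\epsilon$, $\mathcal S$ continues to a locally invariant manifold $\mathcal S_\epsilon$, jointly $C^r$ in the point and the parameters. Orbits that remain near $\mathcal S$ converge, at a uniform exponential rate, to orbits of $\mathcal S_\epsilon$ that start nearby. For flows, the field on $\mathcal S_\epsilon$ divided by $\epsilon$ converges in $C^1$ to the reduced field.*

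Whenever we need the whole of $\mathcal S_\epsilon$, its boundary lies in invariant hyperplanes, so it is invariant.

A *Morse decomposition* of a compact invariant set is a finite ordered family of disjoint compact invariant subsets such that every other orbit runs from one member to a later one. A compact invariant set is *chain transitive* if any two of its points can be joined within it by arbitrarily long orbit segments separated by arbitrarily small jumps.

**Lemma 2** ([22]). *The $\omega$-limit set of a bounded orbit is chain transitive. Given a Morse decomposition of a compact invariant set, each chain transitive subset lies in one member. After a small perturbation of a flow on a compact space, the largest invariant sets in small neighborhoods of the members again form a Morse decomposition.*

**Lemma 3** (Hirsch; see [23, Ch. 3, Sec. 4]). *Consider a system on the open positive orthant of $\mathbb R^3$ whose Jacobian has nonpositive off-diagonal entries. A compact limit set without equilibria is a periodic orbit. If there is a periodic orbit, there is an equilibrium in the open orthant.*

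## III. Upper bounds

Parts a)–c) of the next theorem are classical in substance [9], [11], [16]. We include the short proofs.

**Theorem 1.** *For every $n$, almost every competitive $n$-species community has the following properties.*

*a) At most $m$ species persist along any solution.*

*b) Every equilibrium, and hence every solution of the PCP, has at most $k$ positive entries.*

*c) If $k=1$, at most one species persists along any solution.*

*d) If $k=2$ and $m=3$, at most two species persist along any solution.*

*Proof.* Outside a null set, any $m+1$ of the $P_i$ form a basis of $\mathcal V$. Also, no $k+1$ of them have a common real zero. Indeed, a common zero forces their constant terms into the image of a polynomial map $\mathbb R^k\to\mathbb R^{k+1}$, which is null. This proves b).

For a), let the probability measure $\mu$ be a weak limit point of the time averages of $\delta_{z(t)}$. If species $i$ persists, then $t^{-1}\log x_i(t)\to0$, so $\int P_i\,d\mu=0$. If $m+1$ species persisted, we would get $\int1\,d\mu=0$.

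For c) and d), choose a minimal compact invariant subset $\Omega$ of the $\omega$-limit set. By minimality, each $x_i$ either vanishes on $\Omega$ or is bounded away from zero there. Let $I$ be the set of indices of the second kind. It contains all persisting species, and $|I|\le m$ by a).

Suppose that $k=1$ and $|I|\ge2$. The decreasing functions $P_i$, $i\in I$, have distinct positive zeros. Let the smallest, $z^*$, belong to $P_j$. At any point of $\Omega$ with $z\le z^*$ we have $\dot z=\sum c_ix_iP_i(z)>0$. Since $\dot z=0$ where $z$ is minimal on $\Omega$, it follows that $z>z^*$ on $\Omega$. Then $x_j$ decays exponentially on $\Omega$, a contradiction.

Finally, suppose that $k=2$ and $|I|=m=3$. Lemma 3 gives an equilibrium with three positive entries, contrary to b). ∎

**Remark 1.** A positive tensor is an $\mathcal S$-tensor with respect to every positive vector. By b), the $\mathcal S$-tensor property alone therefore does not guarantee a positive equilibrium, and Theorem 1 in the first arXiv version of [6] needs further hypotheses. We do not use that result.

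## IV. Adding a species to a general higher-order model

No signs are prescribed in this section. Suppose that (2) has a stable cycle $\gamma$ of minimal period $T$. Write $x(t)$, $u(t)=\log x(t)$ and $z(t)$ for this solution, and let

$$
\mathcal W=\operatorname{span}\{1,P_1,\dots,P_n\}.
$$

Fix a species $i$. For $\rho\in\mathbb R$, $a\in\mathbb R^n$ and $c\in\mathbb R^k$, consider

$$
\dot u=P(z),\qquad z=Ce^u+\rho\,\big(c\,e^{a\cdot u}-c_ie^{u_i}\big).\tag{3}
$$

This describes the replacement of a share $\rho$ of species $i$ by the species $(a\cdot P,c)$.

Choose a small compact neighborhood $U$ of $\gamma$ and a small ball $\mathcal B$ around $(e_i,c_i)$. For $\rho\in(-1,2)$ and $(a,c)\in\mathcal B$, system (3) then has a stable cycle $\gamma_{\rho,a,c}$ that lies in the interior of $U$ and attracts $U$.

For $Q\in\mathcal V$, let $\phi_Q(\rho,a,c)$ be the mean of $Q(z)$ on this cycle minus its mean on $\gamma$. The function $\phi_Q$ is analytic, is linear in $Q$, and vanishes at $\rho=0$. It vanishes identically if $Q\in\mathcal W$, because $P_j(z)=\dot u_j$ has mean zero.

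### A. The response of the moments

**Lemma 4.**

*a) If $Q\notin\mathcal W$, then $\phi_Q\not\equiv0$.*

*b) If $\partial_\rho\phi_Q(0,\cdot,\cdot)\not\equiv0$ and $Q'\in\mathcal V\setminus(\mathcal W+\mathbb RQ)$, then $d\phi_Q$ and $d\phi_{Q'}$ are linearly independent on a dense open set.*

*Proof. Step 1: the first variation.* Given a continuous $T$-periodic function $f$ with values in $\mathbb R^k$, we seek a periodic $\xi$ and a number $\omega$ such that

$$
\dot\xi+\omega\dot u=DP(z)\zeta,\qquad \zeta=C\operatorname{diag}(x)\xi+f,\qquad\langle\xi\cdot\dot u\rangle=0.\tag{4}
$$

The multiplier $1$ is simple, so variation of constants gives a unique solution, and $\|\xi\|_\infty$ is at most a constant times $\langle|f|\rangle$. Writing $\zeta=\mathcal Rf$, we obtain

$$
\|\mathcal Rf-f\|_\infty\le \mathrm{const}\cdot\langle|f|\rangle.\tag{5}
$$

Rescale time so that $\gamma_{\rho,a,c}$ is given by a $T$-periodic function $u_\rho$, and fix its phase by $\langle u_\rho\cdot\dot u\rangle=0$. Differentiating (3) at $\rho=0$ gives (4) with $f=c\,x^a-c_ix_i$. Taking $\xi=-e_i$ shows that $\mathcal R(c_ix_i)=0$. The factors on the perturbed cycle therefore satisfy

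$$
z_\rho=z+\rho\,\mathcal R(c\,x^a)+O(\rho^2).\tag{6}
$$

Consequently,

$$
L_Q(a,c):=\partial_\rho\phi_Q(0,a,c)=\langle\nabla Q(z)\cdot\mathcal R(c\,x^a)\rangle .
$$

This formula extends $L_Q$ analytically to all of $\mathbb R^n\times\mathbb R^k$, and (5) gives

$$
|L_Q(a,c)|\le\mathrm{const}\cdot|c|\,\langle x^a\rangle.\tag{7}
$$

In Steps 2 and 3, assume that $Q\notin\mathcal W$ and $L_Q\equiv0$.

*Step 2: the first nonvanishing order.* The linear combinations of the functions $x^a$ form an algebra that contains the constants and separates the points of $\gamma$. By the Stone–Weierstrass theorem, $\langle\nabla Q\cdot\mathcal Rf\rangle=0$ for every continuous periodic $f$.

Let $\zeta$ be any continuous periodic function with $\langle\nabla P_j\cdot\zeta\rangle=0$ for all $j$. Then $DP(z)\zeta$ has a periodic primitive $\xi$. Put $f=\zeta-C\operatorname{diag}(x)\xi$. For a suitable constant $\beta$, the pair $(\xi-\beta\dot u,0)$ solves (4), so $\mathcal Rf=\zeta-\beta\dot z$. Since $\langle\nabla Q\cdot\dot z\rangle=0$, we get $\langle\nabla Q\cdot\zeta\rangle=0$.

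A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $\nabla Q=\sum p_j\nabla P_j$ along $z(t)$, with constant coefficients $p_j$. Thus a polynomial

$$
G=Q-p\cdot P-\mathrm{const}
$$

vanishes together with its gradient along $z(t)$. It is nonzero because $Q\notin\mathcal W$.

Let $\nu\ge2$ be the least order for which $D^\nu G(z(t))\not\equiv0$. Since $\phi_Q=\phi_G$, equation (6) gives

$$
\phi_Q=\rho^\nu\Theta(a,c)+O(\rho^{\nu+1}),\qquad
\Theta(a,c)=\frac1{\nu!}\big\langle D^\nu G(z)[\mathcal R(c\,x^a)]^\nu\big\rangle .\tag{8}
$$

Here $[v]^\nu$ means that all $\nu$ arguments equal $v$. The function $\Theta$ is also analytic on all of $\mathbb R^n\times\mathbb R^k$.

*Step 3: concentration.* We show that, for some $c$,

$$
\sup_{a\in\mathbb R^n}\frac{|\Theta(a,c)|}{\langle x^a\rangle^\nu}=\infty.\tag{9}
$$

The convex hull of the curve $u(t)$ has infinitely many exposed points. Otherwise it would be a polytope, by Straszewicz's theorem [24, Thm. 18.6]. A vertex $u(t_0)$ would then maximize $a\cdot u$ for an open set of vectors $a$. This forces $\dot u(t_0)=0$, which is impossible.

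The analytic function $D^\nu G(z(t))$ has finitely many zeros per period. We can therefore choose $t_0$, $a$ and $c$ such that $a\cdot u(t)$ is maximal only at $t_0$ and $D^\nu G(z(t_0))[c]^\nu\ne0$. Put

$$
b_s(t)=e^{s\,a\cdot(u(t)-u(t_0))}\in(0,1].
$$

If the maximum has order $2l$, Laplace's method shows that $\langle b_s\rangle$ and $\langle b_s^\nu\rangle$ are both of exact order $s^{-1/(2l)}$ as $s\to\infty$. By (5), $\mathcal R(cb_s)=cb_s+O(\langle b_s\rangle)$ uniformly in $t$. Since $\nu\geq 2$ and $b_s\le1$, expansion gives

$$
\big\langle D^\nu G(z)[\mathcal R(cb_s)]^\nu\big\rangle
=\big(D^\nu G(z(t_0))[c]^\nu+o(1)\big)\langle b_s^\nu\rangle+O(\langle b_s\rangle^2).
$$

The right-hand side is of exact order $\langle b_s\rangle$. Since $x^{sa}$ is a constant multiple of $b_s$, the quotient in (9), evaluated at $sa$, is of order $\langle b_s\rangle^{1-\nu}\to\infty$.

*Step 4: conclusion.* If $Q\notin\mathcal W$, then either $L_Q\not\equiv0$, or (8) holds with $\Theta\not\equiv0$. This proves a).

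If b) fails, analyticity makes the differentials dependent everywhere. Near a point $(0,a,c)$ with $L_Q(a,c)\neq0$, we then have $\phi_{Q'}=F(\phi_Q)$ for an analytic function $F$ with $F(0)=0$. Replace $Q'$ by $Q'-F'(0)Q$, which is not in $\mathcal W$. Now $L_{Q'}\equiv0$, so (8) and (9) hold for $Q'$. Comparing leading terms gives $\Theta=\mathrm{const}\cdot L_Q^\nu$, first locally and then everywhere. This contradicts (7) and (9). ∎

**Remark 2.** The large exponents in Step 3 serve only to prove that an analytic function is not zero. The species that we add have $(a,c)$ close to $(e_i,c_i)$.

### B. The enlarged community

For $(a,c)\in\mathcal B$, $Q\in\mathcal V$ and $\lambda\in\mathbb R$, add the species

$$
P_{n+1}=a\cdot P+\epsilon\,(Q-\lambda),\qquad c_{n+1}=c.\tag{10}
$$

Introduce coordinates $(u,\rho)\in\mathbb R^n\times[0,1]$ by

$$
x_i=(1-\rho)e^{u_i},\qquad x_{n+1}=\rho\,e^{a\cdot u},\qquad x_j=e^{u_j}\ \text{ for the other }j .
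$$

These are smooth coordinates: since $a_i>0$, the equation $x_ie^{-u_i}+x_{n+1}e^{-a\cdot u}=1$ determines $u_i$. With $z$ as in (3), the enlarged system reads

$$
\dot u=P(z)+\epsilon\,\frac{\rho\,(Q(z)-\lambda)}{1-\rho+a_i\rho}\,e_i,\qquad
\dot\rho=\epsilon\,\frac{\rho(1-\rho)(Q(z)-\lambda)}{1-\rho+a_i\rho}.\tag{11}
$$

**Lemma 5.** *Let $0<\rho_0<\rho_1\le1$, and suppose that $\partial_\rho\phi_Q(\rho,a,c)<0$ for $0<\rho\le\rho_1$. Let $\lambda$ be the mean of $Q$ on $\gamma_{\rho_0,a,c}$. The following hold for small $\epsilon>0$.*

*a) The enlarged community has a stable cycle $\hat\gamma$. It attracts all positive solutions that start sufficiently near $\gamma\times\{0\}$.*

*b) For fixed $\lambda$, the cycle $\hat\gamma$ depends smoothly on $(a,c,\epsilon)$ up to $\epsilon=0$. There it equals $\gamma_{\rho,a,c}\times\{\rho\}$, where $\rho$ is the value near $\rho_0$ at which the mean of $Q$ is $\lambda$.*

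*c) If $\rho_1=1$, the largest invariant subset of $U\times[0,1]$ has a Morse decomposition into $\hat\gamma$ and two linearly unstable periodic orbits.*

*Proof.* Consider the return map of (11) to a section transverse to $\gamma$. At $\epsilon=0$ it preserves $\rho$. It has a normally attracting curve of fixed points, one for each $\gamma_{\rho,a,c}$, and these cycles attract $U\times[0,1]$ uniformly. By Lemma 1, the curve continues to a uniformly attracting invariant curve. Integrating the second equation of (11) shows that the map on this curve is

$$
\rho\mapsto\rho+\epsilon\rho(1-\rho)\Big[\frac{T_\rho\,\big(\phi_Q(\rho)-\phi_Q(\rho_0)\big)}{1-\rho+a_i\rho}+O(\epsilon)\Big].
$$

Here $T_\rho$ is the period of $\gamma_{\rho,a,c}$, and the error estimate holds in $C^1$.

The bracket has exactly one zero in $[0,\rho_1]$. This zero is simple, and the bracket is positive to its left and negative to its right. It gives a stable cycle $\hat\gamma$, and the implicit function theorem gives b).

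The fixed point $\rho=0$ has a multiplier greater than one in the $\rho$ direction. A positive solution cannot converge to it, so positive solutions that start nearby converge to $\hat\gamma$. If $\rho_1=1$, the fixed point $\rho=1$ is also linearly unstable. All nonconstant orbits on the curve then run from an endpoint to $\hat\gamma$, which proves c). ∎

**Theorem 2.** *Suppose that a community with $n<m$ species has a stable cycle $\gamma$. Arbitrarily close to any resident species there is a new species whose addition, with the residents unchanged, gives a community with a stable cycle. This cycle attracts all positive solutions that start sufficiently near $\gamma\times\{0\}$.*

*Repeating this step gives a stable cycle with exactly $m$ species. If the original community is competitive, all the enlarged communities can be chosen competitive.*

*Proof.* Since $\dim\mathcal W\le n+1<\dim\mathcal V$, there is $Q\notin\mathcal W$. By Lemma 4a) and analyticity, $\phi_Q(\cdot,a,c)$ is nonconstant for some $(a,c)$ arbitrarily near $(e_i,c_i)$. Its derivative has no zero on some interval $(0,\rho_1]$. Replace $Q$ by $-Q$ if necessary, and apply Lemma 5a). For small $\epsilon$, the species (10) is as close to species $i$ as we wish. The last assertion holds because competitiveness is an open condition. ∎

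## V. Pure competition with three or more factors

### A. A criterion for almost global attraction

Let $\mathcal C$ be a competitive or pairwise competitive community. A *$\delta$-refinement* of $\mathcal C$ is a competitive community of at most $m$ species in which each species is assigned a parent in $\mathcal C$ at distance at most $\delta$. Every species of $\mathcal C$ must occur as a parent. We write $X_i$ for the total density of the species with parent $i$.

A stable cycle $\gamma$ of $\mathcal C$ is *dominant* if, for every neighborhood of $\gamma$, there is $\delta>0$ with the following property. In every $\delta$-refinement, almost every positive solution has $X(t)$ in that neighborhood for all large $t$.

A competitive community with at most $m$ species refines itself. A dominant cycle of such a community therefore attracts almost every positive solution.

**Lemma 6.** *Let $\gamma$ be a stable cycle of $\mathcal C$, and let $K\subset\mathbb R^n_+$ be compact. Suppose that, for some $\delta>0$, almost every positive solution of every $\delta$-refinement has $X(t)\in K$ for all large $t$. Suppose also that the largest invariant subset of $K$ has a Morse decomposition into $\gamma$ and sets of the following types:*

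*i) linearly unstable equilibria or periodic orbits;*

*ii) subsets of $\partial\mathbb R_+^n$ on which $\int_0^{T}\pi\cdot P(z(t))\,dt>0$ along all solutions, for some fixed vector $\pi>0$ and time $T>0$.*

*Then $\gamma$ is dominant.*

*Proof.* Describe a refinement by $X$ and the vector $q$ of relative frequencies within the groups. The vector $q$ lies in a product $\Delta$ of simplices. The field is polynomial in $(X,q)$. As $\delta\to0$, it tends in $C^1$ on compact sets to the field of $\mathcal C$ together with $\dot q=0$. There are only finitely many ways to assign parents, so we may fix one.

Consider the $\omega$-limit sets of solutions whose totals end in $K$. They are chain transitive, and their chains can be cut into segments of bounded duration. Hence any Hausdorff limit of their $X$-projections, as $\delta\to0$, is chain transitive for $\mathcal C$. By Lemma 2, for small $\delta$ each such $X(t)$ eventually remains in a prescribed neighborhood of one Morse set.

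Near a set of type ii), $\pi\cdot\log X$ increases by a fixed amount in each time interval of length $T$. It is bounded above, so no positive solution remains there.

Near a set of type i), take the time-one map or the return map on $B\times\Delta$. Here $B$ is a small ball in the state space or in a section. The derivative is uniformly close to a constant matrix with an eigenvalue of modulus greater than one. Split the space into the expanding subspace of this matrix and its invariant complement, and use adapted norms.

Suppose that the difference of two points is larger in its expanding component. As long as both orbits remain in the convex set $B\times\Delta$, this property is preserved and that component grows geometrically. The points that remain forever therefore lie on a Lipschitz graph of positive codimension. The solutions that reach this graph, at an integer time or at a return to the section, form a null set.

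Thus almost every positive solution ends near $\gamma$. ∎

Taking $K$ to be a small neighborhood of a dominant cycle, we see that dominance passes to all nearby competitive communities.

Call a community with a stable cycle *sensitive* if, for some species $i$ and some $Q\in\mathcal V$,

$$
\nabla_{(a,c)}\phi_Q(1,e_i,c_i)\ne0 .\tag{12}
$$

This means that replacing species $i$ by $(a\cdot P,c)$ changes some mean to first order. Sensitivity is also an open property.

### B. The first three species

Limit cycles of three competitors are well known [25]. We need an example whose whole phase portrait is controlled.

**Lemma 7.** *Let $k\ge3$. There is a pairwise competitive community of three species with a dominant cycle. If $m>3$, it can be chosen sensitive.*

*Proof. Step 1: a planar system.* We choose small positive numbers $\kappa,\tau,\epsilon,\eta$, in this order. Put

$$
S=\sum_jx_j,\qquad y=x-\tfrac S3\mathbf 1,\qquad\sigma_l=\sum_jy_j^l,\qquad r=\mathbf 1+\kappa\big(e_1-\tfrac13\mathbf 1\big).
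$$

Let $(Jx)_j=x_{j+1}-x_{j+2}$, with indices modulo $3$. Let $E$ be the symmetric matrix with $x\cdot Ex=3y_1^2-(1-\tau)\sigma_2$, so that $E\mathbf 1=0$. On the simplex $S=1$, consider

$$
\dot x_j=x_j\Big[(Jx)_j+\epsilon(Ex)_j-\epsilon\,r_j\frac{x\cdot Ex}{r\cdot x}\Big].\tag{13}
$$

The bracket is $Jy+O(\epsilon|y|)$, so the center is the only interior equilibrium. The function $H=\sum\log x_j$ satisfies

$$
\dot H=\epsilon\psi,\qquad\psi=\frac{3(\sigma_2-3y_1^2-\tau\sigma_2)}{1+\kappa y_1}.
$$

At $\epsilon=0$ the interior orbits are the level curves of $H$, and they are invariant under cyclic permutations. In an integral over such an orbit we may therefore replace $\psi$ by its cyclic average $\psi_1-\tau\psi_2$, where

$$
\psi_1=\frac{3\kappa\sigma_3-\frac12\kappa^2\sigma_2^2}{\prod_j(1+\kappa y_j)}=3\kappa\sigma_3+O(\kappa^2\sigma_2^2),\qquad
\psi_2=\sum_j\frac{\sigma_2}{1+\kappa y_j}.
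$$

Direct differentiation at $\epsilon=0$ gives

$$
\frac d{dt}\big[(x_1-x_2)(x_2-x_3)(x_3-x_1)\big]=3\sigma_3-\tfrac32\sigma_2^2 .
$$

Hence $\oint\psi_1\,dt\ge\kappa\oint\sigma_2^2\,dt$ on all these orbits, provided that $\kappa$ is small.

Label the orbits by the distance $s$ from the center at which they cross a fixed ray. The ratio $\oint\psi_1dt\big/\oint\psi_2dt$ is analytic in $s$, including at $s=0$, where it vanishes. Outside any neighborhood of $s=0$ it has a positive lower bound. For small $\tau$, it therefore takes the value $\tau$ exactly once, and with positive derivative. So $s^{-2}\oint\psi\,dt$ is negative at $s=0$ and has exactly one zero, which is simple.

On compact intervals of $s$, the change of $H$ during one return of (13) is

$$
\epsilon s^2\Big(s^{-2}\oint\psi\,dt+O(\epsilon)\Big),
$$

with the error estimate in $C^1$. Since $H$ is maximal at the center, the center is a hyperbolic source. In any sufficiently large fixed compact part of the interior there is exactly one closed orbit, and it is a stable cycle.

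It remains to treat the boundary. For $\pi=\mathbf 1+\epsilon\pi'$,

$$
\frac d{dt}\,\pi\cdot\log x=\epsilon(\psi+\pi'\cdot Jx)+O(\epsilon^2).
$$

Choose $\pi'$ so that $\psi+\pi'\cdot Jx$ takes the same value at the three vertices. This value is $(\psi_1-\tau\psi_2)(e_1)$. It is positive, because $\sigma_3(e_1)=2/9$.

At $\epsilon=0$, boundary orbits spend a uniformly bounded time away from the vertices. Hence there are a time $T$ and a neighborhood of the boundary, both independent of small $\epsilon$, in which $\pi\cdot\log x$ gains at least $\epsilon$ over time $T$. The boundary is therefore repelling, and no closed orbit lies inside this neighborhood. By the Poincaré–Bendixson theorem, the boundary, the center and the stable cycle form a Morse decomposition.

*Step 2: a competitive system.* Consider

$$
\dot x_j=x_j\big[r_j(1-S)+\eta\,((J+\epsilon E)x)_j\big]=r_jx_j\big(1-(Ax)_j\big).
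$$

For small $\eta$ we have $A>0$. Moreover, $\dot S=(r\cdot x)(1-S)+\eta\epsilon\,x\cdot Ex$, so all nonzero solutions enter an $O(\eta)$-neighborhood of the simplex. By Lemma 1, they approach an invariant surface on which

$$
1-S=\eta\epsilon\,\frac{x\cdot Ex}{r\cdot x}+O(\eta^2).
$$

The reduced field is (13). Its source, its stable cycle and the boundary inequality all persist. By Lemma 2, the continued Morse sets and the origin form a Morse decomposition of the global attractor. Lemma 6 applies with $K$ a large box.

To obtain the form (2), write $A=GC$ with positive matrices $G\in\mathbb R^{3\times k}$ and $C\in\mathbb R^{k\times3}$. For example, take $G>0$ close to $(I\ \ 0)$, fill the last $k-3$ rows of $C$ with ones, and solve for its first three rows. The cycle is dominant for any positive factorization.

*Step 3: sensitivity.* If $k>3$, move $c_1$ in a direction belonging to $\ker G$. This leaves $x(t)$ unchanged and changes $\langle z\rangle$ to first order, so (12) holds.

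If $k=3<m$, choose $\alpha\in\mathcal E$ with $|\alpha|\ge2$. The positive equilibrium is hyperbolic, so $A$, $G$ and $C$ are invertible. Let $z^*$ be the value of $z$ at this equilibrium. The $P_j$ span all affine functions that vanish at $z^*$. The cycle does not lie in a line, so there is $\ell$ with $\ell\cdot z^*=0$ and $\ell\cdot z(t)\not\equiv0$.

Put $Y_s=I+s\mathbf 1\ell^\top$. For small $s$, the communities $(P\circ Y_s^{-1},Y_sC)$ are pairwise competitive. They have the same equations for $x$ and the same span of responses. Since $z(t)>0$,

$$
\frac{d^2}{ds^2}\Big|_{s=0}\langle(Y_sz)^\alpha\rangle=\big\langle(\ell\cdot z)^2\,D^2(z^\alpha)[\mathbf 1,\mathbf 1]\big\rangle>0 .
$$

The first derivative is therefore nonzero at some small $s$. By the chain rule, that community satisfies (12) for at least one species. ∎

### C. Reaching the upper bound

**Theorem 3.** *Let $k\ge3$. For every $\mathcal E$, there is a nonempty open set of competitive communities with $m$ species in which one stable cycle attracts almost every positive solution. The HOIs can be arbitrarily weak: all species can be taken arbitrarily close to members of a fixed pairwise competitive community of three species.*

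*Proof.* Give the community of Lemma 7 small positive higher-order coefficients. Its cycle remains dominant, and it remains sensitive if $m>3$.

Suppose that a sensitive competitive community $\mathcal C$ with $n<m$ species has a dominant cycle $\gamma$. We add a species, arbitrarily close to a resident, so that the new cycle is dominant. If $n+1<m$, we also make the new community sensitive. The theorem then follows by induction and the openness of dominance.

Choose $i$ and $Q$ as in (12), and call the nonzero gradient $v$. The perturbation in (3) is $\rho$ times a function that vanishes at $(a,c)=(e_i,c_i)$. Hence $\nabla_{(a,c)}\phi_Q(\rho,e_i,c_i)=\rho v$. With $\theta=(a,c)-(e_i,c_i)$, it follows that

$$
\partial_\rho\phi_Q=v\cdot\theta+O(|\theta|^2)\quad\text{uniformly for }0\le\rho\le1 .
$$

Thus $\partial_\rho\phi_Q<0$ on all of $[0,1]$ for an open set of pairs $(a,c)$ that accumulates at $(e_i,c_i)$.

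Choose such a pair and $\rho_0\in(0,1)$. If $n+1<m$, there is $Q'\notin\mathcal W+\mathbb RQ$. In that case we use Lemma 4b) to choose $(\rho_0,a,c)$ so that $d\phi_Q$ and $d\phi_{Q'}$ are independent there. Apply Lemma 5 with $\rho_1=1$, and call the enlarged community $\hat{\mathcal C}$.

*Dominance.* Fix a compact neighborhood $U_0$ of $\gamma$ in the interior of $U$. Let $\delta$ be given by the dominance of $\gamma$ for $U_0$. We may take $\theta$ and $\epsilon$ so small that $\hat{\mathcal C}$ is a $\delta/2$-refinement of $\mathcal C$. We may also assume that its states with totals in $U_0$ lie in $K=U\times[0,1]$.

Every $\delta/2$-refinement of $\hat{\mathcal C}$ is a $\delta$-refinement of $\mathcal C$. For almost every positive solution of such a refinement, the totals relative to $\hat{\mathcal C}$ therefore end in $K$. Lemmas 5c) and 6 show that $\hat\gamma$ is dominant.

*Sensitivity.* Let $n+1<m$, and vary $(a,c)$ in (10) with $\epsilon$ and $\lambda$ fixed. This is a variation of species $n+1$ of the kind allowed in (12). By Lemma 5b), the derivative of the mean of $Q'$ tends, as $\epsilon\to0$, to the derivative of $\phi_{Q'}$ along the level set of $\phi_Q$ through $(\rho_0,a,c)$. This limit is nonzero because the two differentials are independent. Hence $\hat{\mathcal C}$ is sensitive for small $\epsilon$. ∎

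**Remark 3.** If $h\ge1$, almost every community in this open set has no positive equilibrium, by Theorem 1b). Each solution of its PCP omits at least $h$ species, although all species persist from almost every initial state. The words "almost every positive solution" cannot be replaced by "every positive solution", because the basin of a stable cycle is not contractible.

## VI. Pure competition with two factors

For $k=2$, Lemma 3 rules out a generic cycle of three species. We construct a cycle of four. The construction follows a polygon in logarithmic coordinates, an idea related to the Shapley polygons of game dynamics [26].

Indices are taken modulo $4$. Put

$$
\mathbb U=\Big\{u\in\mathbb R^4:\sum u_j=0\Big\},\qquad(w_1,w_2,w_3,w_4)=(-2,-1,2,1),\qquad w(u)=\frac{\sum w_je^{u_j}}{\sum e^{u_j}} .
$$

**Lemma 8.** *There are cubic polynomials $f_1,\dots,f_4$ with sum zero such that $\dot u=f(w(u))$ has a stable cycle in $\mathbb U$.*

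*Proof. Step 1: a closed polygon.* For small $\eta>0$, let

$$
f_1=(w+2)(w+1)(3-2w)+\eta w(4-w^2),\qquad f_2=-3(w+1)(w^2-2w+2),
$$

and let $f_3(w)=f_1(-w)$ and $f_4(w)=f_2(-w)$. Their sum is zero. Put $D_j=f_{j+1}-f_j$. Then

$$
D_1=-(w+1)(w-3)(w-4)-\eta w(4-w^2),\qquad D_2=(5w-6)(w^2-1)+6-\eta w(4-w^2),
$$

and $D_{j+2}(w)=D_j(-w)$. Thus $D_j>0$ on the closed interval between $w_j$ and $w_{j+1}$.

The vectors $v_j=f(w_j)$ are

$$
\begin{aligned}
v_1&=(0,30,-12,-18),&v_2&=(-3\eta,0,6+3\eta,-6),\\
v_3&=(-12,-18,0,30),&v_4&=(6+3\eta,-6,-3\eta,0).
\end{aligned}
$$

With $\Lambda=(15+3\eta)/2$, define points of $\mathbb U$ by

$$
\begin{aligned}
p_1&=\Lambda\mathbf 1-(0,0,12+6\eta,18),&p_2&=\Lambda\mathbf 1-(6\eta,0,0,30),\\
p_3&=\Lambda\mathbf 1-(12+6\eta,18,0,0),&p_4&=\Lambda\mathbf 1-(0,30,6\eta,0).
\end{aligned}
$$

The difference $p_j-p_{j-1}$ equals $v_j$ for odd $j$ and $2v_j$ for even $j$. On the open side from $p_{j-1}$ to $p_j$, the coordinate $u_j$ is strictly the largest. At $p_j$, exactly $u_j$ and $u_{j+1}$ are largest.

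*Step 2: an affine return map.* Put $s_j=u_{j+1}-u_j$ and $H_j=\{u\in\mathbb U:s_j=0\}$. Define

$$
\omega_j(s)=\frac{w_j+w_{j+1}e^s}{1+e^s},\qquad G_j(s)=\frac{f(\omega_j(s))}{D_j(\omega_j(s))}.
$$

As $s\to-\infty$ and $s\to+\infty$, the function $G_j$ converges exponentially to $G_j^-=v_j/D_j(w_j)$ and $G_j^+=v_{j+1}/D_j(w_{j+1})$, respectively. Since $s_j(G_j)=1$, the vector

$$
b_j=\int_{-\infty}^0(G_j-G_j^-)\,ds+\int_0^\infty(G_j-G_j^+)\,ds
$$

lies in $H_j$. Let $\mathcal A_j:H_{j-1}\to H_j$ be projection along $v_j$ followed by translation by $b_j$. Write the composition $\mathcal A_4\mathcal A_3\mathcal A_2\mathcal A_1$ on the plane $H_4$ as $p\mapsto Mp+b$.

We have $Mp_4=p_4$. The other eigenvalue is

$$
\det M=\prod_j\frac{D_j(w_{j+1})}{D_j(w_j)}=\Big(\frac{3\eta}{5(2+\eta)}\Big)^2\in(0,1).
$$

Let $\ell_j$ be the common value $u_j=u_{j+1}$ on $H_j$. The projections preserve this value, because the $j$-th entry of $v_j$ is zero. Hence $\ell_4M=\ell_4$ and $\ell_4(b)=\sum_j\ell_j(b_j)$, where

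$$
\ell_j(b_j)=\int_{-\infty}^0\frac{f_j}{D_j}(\omega_j(s))\,ds+\int_0^\infty\frac{f_{j+1}}{D_j}(\omega_j(s))\,ds .
$$

Let $\eta\to0$. In all these integrals except the second one for $j=1,3$, the denominator stays bounded below and the numerator is $O(e^{-|s|})$. Those integrals remain bounded. In the two exceptions the integrand is positive, and at $\eta=0$ it tends to $3/4$ as $s\to\infty$. By Fatou's lemma, these two integrals tend to $+\infty$. Fix $\eta>0$ so small that $\ell_4(b)>0$.

*Step 3: a distant fixed point.* Replace $f_j$ by $f_j-\mu w_jw$, with small $\mu>0$. The sum remains zero, and all objects in Step 2 vary continuously. The eigenvalue $1$ becomes an eigenvalue $\lambda_\mu$ with an eigenvector near $p_4$.

Follow this eigenvector through the four projections. Each one moves it by a positive multiple of $v_j$, whose $j$-th entry is now $-\mu w_j^2<0$. Thus $\ell_4$ decreases. Since $\ell_4(p_4)=\Lambda>0$, we obtain $\lambda_\mu<1$. The affine map therefore has the fixed point

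$$
\hat p=(I-M)^{-1}b=L\,(p_4+o(1)),\qquad L=\frac{\ell_4(b)}{\Lambda(1-\lambda_\mu)}\to+\infty\quad\text{as }\mu\to0.
$$

*Step 4: comparison with the flow.* Enlarge the polygon by the factor $L$. Let $\Sigma_j$ be the plane parallel to $H_j$ through the midpoint of its $j$-th side. Identify $\Sigma_j$ with $H_{j-1}$ by projection along $v_j$.

Consider the part of the enlarged polygon between the midpoints of sides $j$ and $j+1$. In a tube around it whose radius is a small multiple of $L$, all coordinates other than $u_j$ and $u_{j+1}$ lie at least $\kappa L$ below the largest, for some fixed $\kappa>0$. In this tube, $w(u)=\omega_j(s_j)+O(e^{-\kappa L})$ in $C^1$.

Since $D_j>0$, we may use $s=s_j$ as time, which gives $du/ds=G_j(s)+O(e^{-\kappa L})$. Integrating from $s_0<0$ to $s>0$, both of order $L$ in size, yields

$$
u(s)=u(s_0)-s_0G_j^-+b_j+sG_j^++O(e^{-\kappa'L})
$$

for some $\kappa'>0$. By Gronwall's inequality, the estimate also holds for first derivatives. The passage from $\Sigma_j$ to $\Sigma_{j+1}$ is therefore $\mathcal A_j+O(e^{-\kappa'L})$ in $C^1$. In particular, orbits that start within bounded distance of $\hat p$ remain within $o(L)$ of the enlarged polygon for a full turn, and so stay in the tubes.

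In a norm adapted to the two eigenvectors, $\|M\|=\lambda_\mu$, and $1-\lambda_\mu$ is of order $1/L$. This exceeds the exponentially small error. The true return map is thus a contraction of the unit ball around $\hat p$ into itself. Its fixed point gives a stable cycle. ∎

**Theorem 4.** *If $k=2$ and $m\ge4$, there is a nonempty open set of competitive communities with $m$ species and a stable cycle.*

*Proof.* By Theorem 2, it suffices to find such a community with four species.

The monomials of $\mathcal E$ embed $\mathbb C^2$ in $\mathbb C^m$. By Bertini's theorem [27, Thm. 6.3], a generic member of $\mathcal V$ is irreducible. Choose an irreducible $P_0\in\mathcal V$ with competitive signs.

For $\sigma>0$, the ray through $(1,\sigma)$ meets $\{P_0=0\}$ transversally in one point $Z(\sigma)$, which is analytic in $\sigma$. If $F\in\mathcal V$ vanishes on this curve, then $P_0$ divides $F$. Since $\deg F\le\deg P_0$, the polynomial $F$ is a constant multiple of $P_0$. The functions $F\circ Z$ therefore form a space of dimension $m\ge4$.

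Four independent analytic functions have a nonzero Wronskian at some point $\sigma_0>0$. Hence there are $F^{(0)},\dots,F^{(3)}\in\mathcal V$ with

$$
F^{(l)}(Z(\sigma))=(\sigma-\sigma_0)^l+O((\sigma-\sigma_0)^4).
$$

Write the cubics of Lemma 8 as $f_j=\sum_lf_{jl}w^l$, and put $F_j=\sum_lf_{jl}\delta^{-l}F^{(l)}$. Then

$$
F_j(Z(\sigma_0+\delta w))=f_j(w)+O(\delta)\quad\text{in }C^1[-2,2].\tag{14}
$$

Fix a small $\delta>0$, and define

$$
P_j=P_0+\epsilon F_j,\qquad c_j=(1,\sigma_0+\delta w_j).
$$

This community is competitive for small $\epsilon$. Let $S=\sum x_j$, and let $u$ be the orthogonal projection of $\log x$ onto $\mathbb U$. Then $z=S\cdot(1,\sigma_0+\delta w(u))$, and

$$
\dot S=S\,(P_0(z)+O(\epsilon)),\qquad\dot u=\epsilon F(z)\quad\text{modulo }\mathbf 1 .
$$

At $\epsilon=0$, the manifold $P_0(z)=0$ consists of equilibria and is normally attracting. By (14) and Lemma 8, the reduced system has a stable cycle. Lemma 1, applied near this cycle, gives a stable cycle of the community for small $\epsilon>0$. ∎

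We can now settle all cases.

**Theorem 5.** *For every $k\geq1$ and every $\mathcal E$ with $h$ nonlinear monomials, $N(\mathcal E)$ is given by (1).*

*Proof.* Theorem 1 gives the upper bounds. Theorem 3 attains them for $k\ge3$, and Theorem 4 for $k=2$ and $h\ge2$. In the remaining cases the claimed value is $k$. Take $k$ uncoupled logistic species, with $P_i=1-z_i$ and $C=I$. Their hyperbolic positive equilibrium persists in all nearby competitive communities. ∎

## VII. Examples

Suppose that all monomials up to degree $d$ are allowed, so that interactions involve up to $d+1$ individuals. For $k\ge2$, Theorem 5 gives

$$
N=\binom{k+d}{d}-1 .
$$

| Number of factors $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Pairwise, or any order at equilibrium | 1 | 2 | 3 | 4 | 5 |
| Three-body ($d=2$) | 1 | 5 | 9 | 14 | 20 |
| Four-body ($d=3$) | 1 | 9 | 19 | 34 | 55 |

Now suppose that the only nonlinear terms are the products $z_pz_q$ of two distinct factors. Then $N=k(k+1)/2$ for $k\ge3$. For $k=2$, the single product $z_1z_2$ leaves $N=2$. Allowing $z_1^2$ as well raises $N$ directly to $4$.

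## VIII. Conclusion

We have determined how many species a purely competitive higher-order Lotka–Volterra model can robustly sustain with given limiting factors and interaction terms. Apart from two exceptions, each higher-order monomial adds exactly one species to the maximum. Generically, no equilibrium shows this gain. With at least three factors, it can nevertheless be realized from almost every initial state and with arbitrarily weak HOIs.

Our constructions use very similar species. We have not estimated the size of the resulting parameter sets or the rates of convergence. Whether almost global attraction can also be achieved with two factors and at least two nonlinear monomials remains open.
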